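# Optimal Multipliers for the Federated Bootstrap: Lower Bounds and Linear Speed-Up without Common Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the choice of multipliers can improve the bootstrap for the last iterate of federated linear stochastic approximation. Let $N$ agents use step sizes of order $t^{-\gamma_\eta}$ and about $t^{\gamma_H}$ local steps in round $t$. With multipliers common to all agents, Levin et al. (2026) obtain an error of order $\mu_t\asymp N^{1/2}t^{-(\gamma_\eta/2-\gamma_H)}$. We prove a lower bound for every joint law of bounded multipliers that keeps the recursion stable, and construct multipliers that attain it. When $\mu_t$ is small, the optimal error of multipliers that are *independent across agents* is $\mu_t/N$, up to logarithms. The factor $N^{1/2}$ thus becomes $N^{-1/2}$. The optimal error over *all* multipliers is $\min\{\mu_t/N,\,t^{-(\gamma_\eta-\gamma_H)/2}\}$. For fixed $N\ge2$, a consistent multiplier bootstrap without common randomness exists if and only if $\gamma_H<\gamma_\eta/2$.

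## 1 Introduction

In federated linear stochastic approximation (FedLSA), $N$ agents solve a linear system by alternating local stochastic updates with averaging. One reason to collaborate is the linear speed-up: the variance of the iterates is divided by $N$. Confidence sets can be built with the online multiplier bootstrap (Fang et al., 2018), which runs replicas of the algorithm with randomly weighted updates.

Levin et al. (2026) proved a non-asymptotic guarantee for this procedure. They observed that i.i.d. weights inflate the bootstrap variance when the agents are heterogeneous, so they give all agents the same weight at each local step. For step sizes $\eta_t\asymp t^{-\gamma_\eta}$ and $H_t\asymp t^{\gamma_H}$ local steps, with $\gamma_H<\gamma_\eta/2$, their Theorem 4 bounds the error in convex distance, up to logarithms, by

$$
t^{-\gamma_\eta/2}+\mu_t,\qquad \mu_t=H_t\sqrt{N\eta_t}.\tag{1}
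$$

Neither term decreases with $N$. This leaves open whether (1) is sharp, whether other multipliers do better, and whether the agents need common randomness. We answer these three questions.

- We prove a lower bound for multipliers with arbitrary dependence across steps, agents and rounds (Theorems 1 and 2). It rests on an analysis of variance. Variation of the weights within an agent's round costs an error $\min(1,\mu_t)$ per unit of variance. Variation between agents costs $\min(1,\mu_t)/N$, and variation between rounds costs $(\eta_tH_t)^{1/2}$.
- We attain the bound with a scheme in which each agent tosses one private coin every two rounds, and with a variant that shares the coin (Theorem 3). For small $\mu_t$ this gives the rates in the table below.
- For fixed $N$, we show that common randomness is unnecessary throughout the range $\gamma_H<\gamma_\eta/2$ of (1), and necessary outside it (Corollary 3).

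| Multipliers | Error, up to logarithms | Upper bound | Lower bound |
|---|---|---|---|
| Common, i.i.d. over steps ($H_t\ge2$) | $\mu_t$ | Levin et al. (2026) | Corollary 1 |
| Best independent across agents | $\mu_t/N$ | Theorem 3 | Theorem 2 |
| Best overall | $\min\{\mu_t/N,\ (\eta_tH_t)^{1/2}\}$ | Theorem 3 | Theorem 2 |

When $N$ grows with $t$, the last two lower bounds may omit a set of horizons $t$ of density zero.

**Notations and definitions.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_p$ for the $L^p$ norm of a random vector or matrix. Averages over agents are $\mathbb E_c[f_c]=N^{-1}\sum_cf_c$ and $\operatorname{Var}_c(f_c)=\mathbb E_c|f_c-\mathbb E_cf_c|^2$. The letters $a$ and $C$ denote small and large positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $t$, on $N$, or on the law of the multipliers. All statements are for $t\ge t_0$, where $t_0$ is such a constant.

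## 2 Related Work

**Federated stochastic approximation.** Mangold et al. (2024) analyze the heterogeneity bias of FedLSA and reduce it with control variates. Mangold et al. (2025) show that the heterogeneity bias of federated averaging is proportional to $\eta(H-1)$ at first order, and cancel it by Richardson–Romberg extrapolation. Our construction uses the same fact that doubling the step size doubles the bias.

**Statistical inference.** Li et al. (2022) give asymptotic confidence intervals for Local SGD. Bonnerjee et al. (2025) prove Berry–Esseen bounds for a fixed number of local steps. Single-agent bootstrap guarantees appear in Samsonov et al. (2024) and Butyrin et al. (2026). The closest work is Levin et al. (2026), and (1) is the best guarantee we know for the last iterate of FedLSA. Keeping one member of each pair with double weight is the half-sampling of survey statistics (McCarthy, 1969); see also the double-or-nothing weights of Owen and Eckles (2012). Using half-samples to assess bias goes back to Quenouille (1949).

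**Lower bounds.** Sheshukova et al. (2025) and Levin et al. (2026) study the cost of normalizing by the limiting covariance. Belomestny et al. (2026) give lower bounds for Gaussian approximation and variance estimation in averaged SGD. These results do not optimize over the law of the multipliers. Our Lemma 1 is a quantitative relative of the conditions of Diaconis and Freedman (1984) for Gaussian projections, whose necessity was shown by Dümbgen and Del Conte-Zerial (2013).

## 3 Federated LSA Setting

Agent $c\in\{1,\dots,N\}$ observes random pairs $(\mathbf A^c(Z),\mathbf b^c(Z))$ with means $(\bar{\mathbf A}^c,\bar{\mathbf b}^c)$. The target $\theta_\star\in\mathbb R^d$ solves $\bar{\mathbf A}\theta_\star=\bar{\mathbf b}$, where $\bar{\mathbf A}=\mathbb E_c\bar{\mathbf A}^c$ and $\bar{\mathbf b}=\mathbb E_c\bar{\mathbf b}^c$. Put $\varphi^c(z)=\mathbf A^c(z)\theta_\star-\mathbf b^c(z)$. The means $\bar\varphi^c$ satisfy $\mathbb E_c\bar\varphi^c=0$. Throughout, $N\ge2$.

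**A1.** The matrix $-\bar{\mathbf A}$ is Hurwitz.

**A2.** The observations $Z_{s,h,c}$ are independent, with a law that depends only on $c$. For a constant $B$, we have $\|\mathbf A^c(z)\|+|\varphi^c(z)|\le B$ for all $c,z$, and $\Sigma_*=\mathbb E_c\operatorname{Cov}(\varphi^c(Z))\succeq B^{-1}I$.

**S1.** The schedule is $\eta_s=\eta_0(1+s)^{-\gamma_\eta}$ and $H_s=\lceil H_0(1+s)^{\gamma_H}\rceil$, with fixed $\eta_0>0$, $H_0\ge1$, $1/2\le\gamma_\eta<1$ and $0\le\gamma_H<\gamma_\eta$.

A1 and A2 follow from the assumptions of Levin et al. (2026), and S1 is their schedule with $\gamma=\gamma_\eta-\gamma_H>0$. The bias of FedLSA is at most of order $\tau_t=\eta_tH_t\asymp t^{-\gamma}$, and its fluctuations have order $\varsigma_t=(\eta_t/N)^{1/2}$. Note that

$$
\mu_t=\tau_t/\varsigma_t,\qquad \mu_t^2=N\tau_tH_t,\qquad \mu_t/N=(\tau_tH_t/N)^{1/2}.\tag{2}
$$

**Multiplier bootstrap.** Let $w=(w_{s,h,c})$ be a random array independent of the data. A replica starts at the same deterministic point $\theta_0$ as FedLSA. In round $s$, each agent sets $\theta^{\mathsf b,c}_{s,0}=\theta^{\mathsf b}_{s-1}$ and, for $h=1,\dots,H_s$, computes

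$$
\theta^{\mathsf b,c}_{s,h}=\theta^{\mathsf b,c}_{s,h-1}-\eta_sw_{s,h,c}\big(\mathbf A^c(Z_{s,h,c})\theta^{\mathsf b,c}_{s,h-1}-\mathbf b^c(Z_{s,h,c})\big).\tag{3}
$$

The server then sets $\theta^{\mathsf b}_s=\mathbb E_c\theta^{\mathsf b,c}_{s,H_s}$. Taking $w\equiv1$ gives the FedLSA iterates $\theta_s$. With $\mathbb P^{\mathsf b}$ denoting probability given the data, the bootstrap error is

$$
\Delta_t=\sup_{\mathcal C\text{ convex}}\big|\mathbb P^{\mathsf b}(\theta^{\mathsf b}_t-\theta_t\in\mathcal C)-\mathbb P(\theta_t-\theta_\star\in\mathcal C)\big|.
$$

**Admissible multipliers.** Write $\bar w_{s,c}=H_s^{-1}\sum_hw_{s,h,c}$ and $\bar w_s=\mathbb E_c\bar w_{s,c}$. Fix $W\ge3$.

**A3.** We have $|w_{s,h,c}|\le W$. With probability at least $1-1/t$,

$$
\sum_{u<i\le s}\tau_i\,(\bar w_i-1/W)\ge-1\qquad\text{for all }\sqrt t\le u<s\le t.\tag{4}
$$

Condition (4) makes the replica forget its past. It holds for all weights in $[1/W,W]$, which covers those of Levin et al. (2026). By Hoeffding's inequality and a union bound, it also holds for mean-one weights in $[-W,W]$ that are independent across rounds. The weights may be negative, and their law may depend on $t$, $N$ and the schedule.

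The multipliers use **$\ell$ common bits** if the $N$ agents' arrays are independent given a random variable $U$ with at most $2^\ell$ values. Thus $\ell=0$ means independence across agents, and $\ell=\infty$ means no restriction. Dependence over time is always unrestricted.

## 4 Lower Bounds for the Multiplier Bootstrap

### 4.1 A family of hard problems

Write $\theta=(x,y,q)\in\mathbb R\times\mathbb R^2\times\mathbb R$. Let $\sigma_1,\dots,\sigma_N\in\mathbb R^2$ be the $N$-th roots of unity in some order. Set $\theta_0=0$ and

$$
\mathbf A^c(Z)\theta-\mathbf b^c(Z)=\big(x,\ \ y-\sigma_c,\ \ 2q-2\langle\sigma_c,y\rangle\big)-Z,\qquad Z\sim\operatorname{Unif}[-\sqrt3,\sqrt3]^4.\tag{5}
$$

The last equation is the Carleman lifting of the second: if $\dot y=\sigma_c-y$, then $q=|y|^2$ solves $\dot q=2\langle\sigma_c,y\rangle-2q$.

Here $\theta_\star=0$, $\bar{\mathbf A}=\operatorname{diag}(1,1,1,2)$ and $\Sigma_*=I$. The matrices are deterministic, with symmetric parts at least $\frac{3-\sqrt5}2I$. Hence the stronger contraction assumption of Levin et al. (2026) also holds, for every moment order.

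Let $\mathcal P_N$ consist of these problems for all orderings of the roots, and put $\bar\Delta_t=\max_{\mathcal P_N}\mathbb E\Delta_t$. In this section, constants depend only on $W$ and the schedule.

### 4.2 Variance decomposition of the multipliers

The contribution of round $s$ to the variance of the first coordinate of $\theta_t/\varsigma_t$ is, to leading order,

$$
\omega_s=\frac{\eta_s^2H_s}{\eta_t}\prod_{s<i\le t}(1-\eta_i)^{2H_i}.
$$

With sums over $t/2<s\le t$, we have $\sum_s\omega_s\asymp1$. Define

$$
\begin{aligned}
V_{\rm step}&=\sum_s\omega_s\,\mathbb E\,\mathbb E_c\Big[H_s^{-1}\sum_h(w_{s,h,c}-\bar w_{s,c})^2\Big],\\
V_{\rm agent}&=\sum_s\omega_s\,\mathbb E\operatorname{Var}_c(\bar w_{s,c}),\\
V_{\rm round}&=\sum_s\omega_s\,\mathbb E(\bar w_s-1)^2.
\end{aligned}
$$

To account for the rounding in S1, put $t'=t-\lceil\tau_t^{-1}\log^2t\rceil$ and $\vartheta_t=1-H_{t'}/H_t$. Since $(t-t')t^{\gamma_H-1}\to0$, we have $\vartheta_t\in\{0,1/H_t\}$. Also $\vartheta_t=0$ when $\gamma_H=0$, so $\vartheta_t\to0$ in every case. Up to round $T$, the sequence $H_s$ has $O(T^{\gamma_H})$ jumps, each affecting $O(T^\gamma\log^2T)$ horizons. Hence $\vartheta_t=0$ outside a set of density zero.

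**Theorem 1 (Cost of each variance component).** *Assume S1 and A3. Let $\varepsilon=\max(\bar\Delta_t,1/t)$ and $\varepsilon_*=\varepsilon\log^3(e/\varepsilon)$. Then*

$$
V_{\rm step}+V_{\rm agent}+V_{\rm round}\ge a-C\varepsilon_*,\tag{6}
$$

$$
V_{\rm step}+\frac{V_{\rm agent}}N\le C\Big(\frac{\varepsilon_*}{\min(1,\mu_t)}+\tau_t+\vartheta_t\Big),\tag{7}
$$

$$
V_{\rm round}\le C\big(\tau_t^{-1/2}\varepsilon_*+\tau_t^2\big).\tag{8}
$$

*If the multipliers use $\ell$ common bits, then also*

$$
V_{\rm round}\le\frac{V_{\rm agent}}{N-1}+C\big(2^{\ell/2}\varepsilon_*+\tau_t^2\big).\tag{9}
$$

**Proof sketch.** An accurate bootstrap forces the replica to have twice the variance of FedLSA in the coordinate $x$, and twice its bias in the coordinate $q$. For problem (5), the bias and the variance are, up to controlled errors, quadratic forms in the same array of effective weights. The Cauchy–Schwarz inequality bounds the first form by a multiple of the second, and FedLSA essentially attains equality. The replica must therefore nearly attain equality too. The gap is at least of order $\tau_t(V_{\rm step}+V_{\rm agent}/N)$, which gives (7).

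For (8) and (9), the bootstrap variance cannot concentrate if much of it comes from a low-dimensional subspace of the data. The full proof is in Appendix A.

### 4.3 Lower bounds on the error

**Theorem 2.** *Assume S1 and A3, and let the multipliers use $\ell\in[0,\infty]$ common bits. There is $a_0>0$ such that, if $N(\tau_t+\vartheta_t)\le a_0$, then*

$$
\bar\Delta_t\ge\frac{a\,r}{\log^3(e/r)},\qquad r=\min\Big\{\frac{\min(1,\mu_t)}N,\ \ \tau_t^{1/2}+2^{-\ell/2}\Big\}.
$$

*Proof.* By (8) and (9), the left side of (6) is at most

$$
2N\big(V_{\rm step}+V_{\rm agent}/N\big)+C\varepsilon_*\min(\tau_t^{-1/2},2^{\ell/2})+C\tau_t^2 .
$$

Applying (7) gives $a\le C\varepsilon_*/r+Ca_0$. For small $a_0$, this yields $\varepsilon_*\ge ar$.

Since $\varepsilon_*\le C\sqrt\varepsilon$, we have $\varepsilon\ge ar^2$. Thus $\log(e/\varepsilon)\le C\log(e/r)$ and $\varepsilon\ge ar/\log^3(e/r)$. By (2) and $N\tau_t\le1$, we have $r\ge\tau_t$. The lower bound on $\varepsilon$ therefore exceeds $1/t$, so $\varepsilon=\bar\Delta_t$. ∎

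**Corollary 1 (Sharpness of (1)).** *Assume S1 and A3, and let $w_{s,h,c}=w_{s,h}$ be i.i.d. over $(s,h)$ with mean and variance one. For every $N\ge2$, we have $\bar\Delta_t\ge ar/\log^3(e/r)$, where $r=\min(1,\mu_t)$ if $H_t\ge2$, and $r=\eta_t^{1/2}$ if $H_t=1$.*

*Proof.* If $H_t\ge2$, then $V_{\rm step}=\sum_s\omega_s(1-1/H_s)\ge a$, and we use (7). If $H_t=1$, then $V_{\rm round}=\sum_s\omega_s\ge a$, and we use (8). In both cases $\varepsilon_*\ge ar$ and $r\ge\tau_t$, so we conclude as in Theorem 2. ∎

**Discussion.** The proofs use only half-spaces defined by single coordinates. The lower bounds therefore already hold for one-dimensional marginals. They also rule out better bounds holding with probability $1-O(1/t)$, since $\Delta_t\le1$.

## 5 Optimal Multipliers for FedLSA

### 5.1 Paired multipliers

Group the rounds into consecutive pairs, the last of which ends at $t$. If $t$ is odd, give round 1 weight one. Only the parity of $t$ is needed in advance. For the pair $j=\{s,s+1\}$, let $\underline\tau_j=\min(\tau_s,\tau_{s+1})$ and set

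$$
w_{s,h,c}=1+\chi_j\xi_{j,c}\frac{\underline\tau_j}{\tau_s},\qquad w_{s+1,h,c}=1-\chi_j\xi_{j,c}\frac{\underline\tau_j}{\tau_{s+1}}.\tag{10}
$$

Here the $\xi_{j,c}$ are uniform signs, independent across pairs. Put $f_j=1-\frac1{2H_s}-\frac1{2H_{s+1}}$. We consider three schemes.

- **(I)** The signs are independent across agents, and $\chi_j=1$.
- **(I+)** The signs are independent across agents, and $\chi_j^2=f_j/(f_j-1/N)$ once $H_s\ge3$. Earlier pairs have $\chi_j=1$. We use this scheme only when $\gamma_H>0$.
- **(C)** All agents share the sign $\xi_{j,c}=\xi_j$, and $\chi_j=1$.

In (I+), we have $1\le\chi_j^2\le1+6/N\le4$, so all the weights lie in $[-1,3]$. In every scheme and for every agent,

$$
\tau_s\bar w_{s,c}+\tau_{s+1}\bar w_{s+1,c}=\tau_s+\tau_{s+1}.\tag{11}
$$

An interval of rounds contains at most two unpaired rounds, so A3 holds.

### 5.2 Bootstrap validity

**Theorem 3.** *Assume A1, A2 and S1. With probability at least $1-1/t$,*

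$$
\Delta_t\le C\log^2(t)\,(1+\mu_t)\big(\nu\,\tau_t^{1/2}+\tau_t\big)+C\mathsf r,
$$

*where $(\nu,\mathsf r)$ equals $(N^{-1/2},\mu_t/N)$ for (I), $(N^{-1/2},1/N)$ for (I+), and $(1,0)$ for (C). The constants depend only on $d$, $\bar{\mathbf A}$, $B$, $|\theta_0-\theta_\star|$ and the schedule.*

**Proof sketch.** Under (I), an agent essentially skips one round of each pair and doubles its step size in the other. By (11), the heterogeneous means $\bar\varphi^c$ cancel at first order, so they do not inflate the variance. The drift within a round is quadratic in the weight, and $\mathbb Ew^2\approx2$. Hence $\theta_t^{\mathsf b}-\theta_t$ inherits the bias of $\theta_t-\theta_\star$.

One second-order term remains. In the second round of a pair, an agent starts from an average that contains its own previous update with weight $1/N$. This produces the error $\mu_t/N$. Scheme (I+) cancels this term at the cost of a relative variance error of order $1/N$. The full proof is in Appendix B.

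**Corollary 2 (Optimal rates).** *Assume S1, $\mu_t\le1$ and $N(\tau_t+\vartheta_t)\le a_0$. Up to powers of $\log t$,*

$$
\inf_{\text{A3},\ \ell=0}\bar\Delta_t\asymp\frac{\mu_t}N\asymp N^{-1/2}t^{-(\gamma_\eta/2-\gamma_H)},\qquad
\inf_{\text{A3}}\bar\Delta_t\asymp\Big(\tau_t\min\Big\{1,\frac{H_t}N\Big\}\Big)^{1/2}.
$$

*The same rates hold over any class of problems that contains $\mathcal P_N$ and on which the constants of Theorem 3 are uniformly bounded.*

*Proof.* The lower bounds are Theorem 2 with $\ell=0$ and $\ell=\infty$. When $\mu_t\le1$, (2) gives $\tau_t\le(\tau_t/N)^{1/2}\le\mu_t/N$. Theorem 3 then bounds $\mathbb E\Delta_t$ by $C\log^2(t)\,\mu_t/N$ for (I), and by $C\log^2(t)\,\tau_t^{1/2}$ for (C). ∎

Since $N\tau_t\le\mu_t^2$, the hypotheses hold whenever $\mu_t$ is below a constant and $\vartheta_t=0$. For fixed $N$ and $\gamma_H<\gamma_\eta/2$, they hold for all large $t$.

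**Corollary 3 (When common randomness is necessary).** *Assume S1 and fix $N\ge2$.*

1. *If $\gamma_H<\gamma_\eta/2$, then (I) has $\mathbb E\Delta_t\to0$ on every problem satisfying A1 and A2.*
2. *If $\gamma_H\ge\gamma_\eta/2$, then multipliers satisfying A3 with a bounded number of common bits have $\liminf_t\bar\Delta_t>0$. For $\ell=0$, this lower limit is at least $a/(N\log^3(eN))$.*
3. *If $\gamma_\eta/2\le\gamma_H<2\gamma_\eta/3$, then under A1 and A2, (I+) has $\limsup_t\mathbb E\Delta_t\le C/N$, and (C) has $\mathbb E\Delta_t\to0$.*

*Proof.* In case 2, we have $\mu_t\ge a$ and $N(\tau_t+\vartheta_t)\to0$, so Theorem 2 applies. Cases 1 and 3 follow from Theorem 3, because $\mu_t$ and $\mu_t\tau_t^{1/2}$, respectively, decay polynomially. ∎

**Discussion.** In the regime of Corollary 2, independent multipliers improve (1) by a factor $N$, and cannot improve it by more. When $N\ge H_t$, they are optimal even among multipliers with unlimited common randomness. When $N<H_t$, common randomness gains a further factor $(H_t/N)^{1/2}$.

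This is consistent with the failure of independent weights noted by Levin et al. (2026). That failure concerns weights that are also independent over time.

## 6 Conclusion

We identified the optimal accuracy of the multiplier bootstrap for FedLSA, jointly in $N$ and $t$, in the regime where (1) is small. One private coin per pair of rounds gives inference a linear speed-up. For a fixed number of agents, common randomness becomes necessary exactly at $\gamma_H=\gamma_\eta/2$.

The lower bounds concern replicas of the form (3). They do not apply to procedures that change the algorithm or estimate its bias separately. We have not determined the logarithmic factors. Theorem 2 shows that seeds of at most $2\log_2(N/\mu_t)$ bits do not improve the rate $\mu_t/N$, but the exact trade-off for longer finite seeds remains open.

# Appendix

We drop the index $t$ from $\eta_t,H_t,\tau_t,\varsigma_t,\mu_t,\vartheta_t$ and put $s_0=\lfloor t/2\rfloor$. By S1, we have $H_s\le H$ and $\tau_s\ge\tau/2$ for all $s\le t$. For $t/4\le s\le t$, we also have $\eta_s\asymp\eta$ and $H_s\asymp H$.

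Write $\mathsf e_s=\exp(-a\tau(t-s))$, so that $\tau\sum_{s\le t}\mathsf e_s\le C$. For $s\le s_0$, we have $\mathsf e_s\le\exp(-at^{1-\gamma})$, which is smaller than any power of $\tau$.

## A Proofs for the Lower Bounds

### A.1 Effective weights

Put $\lambda=\log(e/\varepsilon)\ge1$. When (4) fails, replace the whole array $w$ by ones. This changes $\Delta_t$ by at most $1/t$, so the modified multipliers satisfy $\mathbb E\Delta_t\le2\varepsilon$ on $\mathcal P_N$. All quantities below use the modified array unless stated otherwise. A superscript $0$ refers to $w\equiv1$.

Define

$$
\alpha_{s,h,c}=\eta_sw_{s,h,c},\qquad g_{s,c}=\prod_h(1-\alpha_{s,h,c}),\qquad g_s=\mathbb E_cg_{s,c},\qquad \tilde g_s=\mathbb E_c\prod_h(1-2\alpha_{s,h,c}),
$$

$$
P_s=\prod_{s<i\le t}g_i,\qquad k_{s,h,c}=P_s\,\alpha_{s,h,c}\prod_{h'>h}(1-\alpha_{s,h',c}),\qquad p_{s,c}=\sum_hk_{s,h,c}=P_s(1-g_{s,c}).
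$$

Let $(0,y_s,q_s)$ be the replica run on (5) with the noise set to zero. Then $y_s=g_sy_{s-1}+\mathbb E_c[(1-g_{s,c})\sigma_c]$. Telescoping gives

$$
P_s=1-\sum_{s<i\le t}\mathbb E_cp_{i,c},\qquad P_sy_s=\sum_{i\le s}\mathbb E_c[p_{i,c}\sigma_c].\tag{12}
$$

Since $\mathbb E_c\sigma_c=0$, we have $y_s^0=0$.

**Stability.** The linear part of the map of round $s$ is block triangular. Its diagonal is $(g_s,g_sI_2,\tilde g_s)$ and its off-diagonal block is $O(\tau_s)$. Moreover,

$$
g_s=1-\tau_s\bar w_s+O(\tau_s^2),\qquad \tilde g_s=1-2\tau_s\bar w_s+O(\tau_s^2).\tag{13}
$$

Take $\sqrt t\le u<s\le t$ and put $S=\sum_{u<i\le s}\tau_i$. By (4) and (13), the product of these matrices over $(u,s]$ has diagonal entries at most $Ce^{-aS}$. Its off-diagonal block is therefore at most $CSe^{-aS}$, and its norm is at most $Ce^{-aS}$ after decreasing $a$.

The rounds up to $\lceil\sqrt t\rceil$ amplify by at most $\exp(Ct^{(1-\gamma)/2})$. The contraction accumulated by round $s_0$ absorbs this factor. Consequently,

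$$
|P_s|\le C\mathsf e_s,\quad |k_{s,h,c}|\le C\eta\,\mathsf e_s\quad(s\le t),\qquad |y_s|+|q_s|\le C\quad(s_0\le s\le t).\tag{14}
$$

Likewise, the matrix multiplying $Z_{s,h,c}$ in $\theta_t^{\mathsf b}$ has norm at most $C\eta\,\mathsf e_s/N$. The squares of these norms sum to at most $C\varsigma^2$. Hence, given $w$, the noise in each coordinate of $\theta_t^{\mathsf b}$ and $\theta_t$ is centered and sub-Gaussian with scale $C\varsigma$.

**The first coordinate.** View $\kappa=k/\sqrt{N\eta}$ as a vector indexed by $(s,h,c)$, and put

$$
\delta=\kappa-\kappa^0,\qquad R=\mathbb E[\delta\delta^\top].
$$

Let $\mathbf Z$ collect the first coordinates of all observations. The first coordinates of $\theta_t/\varsigma$ and $(\theta_t^{\mathsf b}-\theta_t)/\varsigma$ are then $\langle\kappa^0,\mathbf Z\rangle$ and $\langle\delta,\mathbf Z\rangle$. By (14), $|\kappa|\le C$. The last $\lfloor1/\tau\rfloor$ rounds give $|\kappa^0|^2\ge a$.

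We will use one elementary fact, which follows by integration by parts. If two laws on $\mathbb R$ are at Kolmogorov distance $D$, their integrals of a function $f$ differ by at most $D$ times the total variation of $f$.

### A.2 Consequences of matching the noise

**Lemma 1.** *We have*

$$
|\mathbb E\delta|+\big|\mathbb E|\delta|^2-|\kappa^0|^2\big|+\|R\|_F\le C\varepsilon\lambda .
$$

*In particular, $\mathbb E|\kappa|^2\le2|\kappa^0|^2+C\varepsilon\lambda$, and every deterministic orthogonal projection $\Pi$ of rank $m$ satisfies*

$$
\mathbb E|\Pi\delta|^2\le C\sqrt m\,\varepsilon\lambda.\tag{15}
$$

*Proof.* Both $\langle\delta,\mathbf Z\rangle$ and $\langle\kappa^0,\mathbf Z\rangle$ are sub-Gaussian with bounded scale. Clipping them at $\pm C\sqrt\lambda$ changes them, and their squares, by at most $\varepsilon$ in $L^1$. The clipped identity and its square have total variation at most $C\lambda$. Comparing the first two bootstrap moments with the true moments, and averaging over the data, gives

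$$
\mathbb E|\langle\mathbb E\delta,\mathbf Z\rangle|\le C\varepsilon\lambda,\qquad \mathbb E\big|\mathbf Z^\top R\mathbf Z-|\kappa^0|^2\big|\le C\varepsilon\lambda .
$$

Since $\mathbb E[\mathbf Z^\top R\mathbf Z]=\operatorname{tr}R=\mathbb E|\delta|^2$, the middle term of the lemma is bounded as claimed. It also follows that $\mathbb E|Q|\le C\varepsilon\lambda$, where

$$
Q=\mathbf Z^\top R\mathbf Z-\operatorname{tr}R=\sum_i\Big(R_{ii}(\mathbf Z_i^2-1)+2\mathbf Z_i\sum_{j<i}R_{ij}\mathbf Z_j\Big).
$$

As $\operatorname{Var}(\mathbf Z_i^2)=4/5$, we have $\mathbb EQ^2\ge\frac45\|R\|_F^2$. Applying Lemma 6 to the outer and inner sums gives $\|Q\|_4\le C\|R\|_F$. Hölder's inequality $\mathbb EQ^2\le(\mathbb E|Q|)^{2/3}(\mathbb EQ^4)^{1/3}$ now yields $\|R\|_F\le C\,\mathbb E|Q|$.

The same argument for the linear form gives $|\mathbb E\delta|\le C\,\mathbb E|\langle\mathbb E\delta,\mathbf Z\rangle|$. Finally, $\mathbb E|\Pi\delta|^2=\operatorname{tr}(\Pi R)\le\sqrt m\|R\|_F$. ∎

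Choose $K=\lceil C\lambda/\tau\rceil$ so that $\mathsf e_{t-K}\le\varepsilon$. Since $\varepsilon\ge1/t$, we have $K\le t/2$. Using the **original** weights, define

$$
\tilde\kappa_{s,h,c}=\frac{\eta_sP_s^0\,w_{s,h,c}}{\sqrt{N\eta}}\,\mathbf 1\{s>s_0\},\qquad\tilde\delta=\tilde\kappa-\tilde\kappa^0 .
$$

**Lemma 2.** *For each problem in $\mathcal P_N$,*

$$
\tau\sum_{s=s_0}^t\mathbb E\big[(P_s-P_s^0)^2+|P_sy_s|^2\big]\le C\varepsilon_*,\tag{16}
$$

$$
\mathbb E|\kappa-\tilde\kappa|^2+\mathbb E|\delta-\tilde\delta|^2\le C(\varepsilon_*+\tau^2).\tag{17}
$$

*Proof.* For deterministic numbers $|f_{i,c}|\le1$, consider

$$
F=\sum_{i\le t}\mathbb E_c\big[f_{i,c}(p_{i,c}-p^0_{i,c})\big].
$$

By (14), the rounds $i\le t-K$ contribute $O(\varepsilon)$. The remaining rounds contribute $\varsigma\langle f,\delta\rangle$ for a deterministic vector $f$ with $|f|^2\le NKH$. Therefore

$$
\mathbb EF^2\le C\varepsilon^2+2\varsigma^2NKH\,\|R\|_F\le C\varepsilon\lambda^2 .
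$$

By (12), $P_s-P_s^0$ and both coordinates of $P_sy_s$ have the form $F$. Use this bound for the last $K$ rounds and (14) for the others. This proves (16).

When (4) holds and $s>s_0$,

$$
|k_{s,h,c}-\eta_sP_s^0w_{s,h,c}|\le C\eta\big(|P_s-P_s^0|+\tau\mathsf e_s\big).
$$

After squaring and summing, (16) bounds the contribution of these entries to $\mathbb E|\kappa-\tilde\kappa|^2$ by $C(\varepsilon_*+\tau^2)$. Earlier rounds contribute $O(\tau^2)$, and the failure of (4) contributes at most $C/t\le C\varepsilon$. The same calculation gives $|\kappa^0-\tilde\kappa^0|^2\le C\tau^2$. This proves (17). ∎

### A.3 Comparing the bias with the variance

We split arrays into three orthogonal components, round by round:

- $\Pi_1$ subtracts the mean over $h$;
- $\Pi_3$ takes the mean over $(h,c)$;
- $\Pi_2=I-\Pi_1-\Pi_3$.

By the definition of $\omega_s$,

$$
V_{\rm step}=\mathbb E|\Pi_1\tilde\delta|^2,\qquad V_{\rm agent}=\mathbb E|\Pi_2\tilde\delta|^2,\qquad V_{\rm round}=\mathbb E|\Pi_3\tilde\delta|^2.\tag{18}
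$$

Let $\mathbb E_\sigma$ average over all orderings of the roots of unity. For $c\ne c'$, we have $\mathbb E_\sigma\langle\sigma_c,\sigma_{c'}\rangle=-1/(N-1)$. Hence, for real numbers $f_c$ that do not depend on the ordering,

$$
\mathbb E_\sigma\big|\mathbb E_c[f_c\sigma_c]\big|^2=\frac{\operatorname{Var}_c(f_c)}{N-1}.\tag{19}
$$

Note that $k$, $p$ and $P$ do not depend on the ordering.

**Lemma 3.** *Put $v_t=q_t-|y_t|^2$. For every array of weights bounded by $W$ and satisfying (4), we have $|v_t|\le C\tau$ and*

$$
\mathbb E_\sigma v_t\le\eta(H-1)|\kappa|^2-a\tau\Big(|\Pi_1\kappa|^2+\frac{|\Pi_2\kappa|^2}N\Big)+C\tau^2\Big(1+\sum_{s=s_0}^t\mathbb E_\sigma|P_sy_s|^2\Big).\tag{20}
$$

*For FedLSA itself,*

$$
v_t^0\ge\eta(H-1)|\kappa^0|^2-C\tau(\tau+\vartheta).\tag{21}
$$

*Proof.* **A formula for $v_t$.** Define $v=q-|y|^2$ for every noiseless iterate, local or global. A local step of size $\alpha$ sends

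$$
y\mapsto y+\alpha(\sigma_c-y),\qquad q\mapsto(1-2\alpha)q+2\alpha\langle\sigma_c,y\rangle .
$$

It therefore sends $v$ to $(1-2\alpha)v-\alpha^2|\sigma_c-y|^2$.

Fix $s>s_0$ and put $z_{s,c}=\sigma_c-y_{s-1}$, which is bounded by (14). During round $s$, the vector $\sigma_c-y$ equals $(1+O(\tau))z_{s,c}$. Agent $c$ ends the round at $y_{s-1}+(1-g_{s,c})z_{s,c}$. The server's value of $v$ is the average of the local values plus the variance of these end points. Thus

$$
v_s=\tilde g_sv_{s-1}+\operatorname{Var}_c\big((1-g_{s,c})z_{s,c}\big)-\mathbb E_c\Big[|z_{s,c}|^2\sum_h\alpha_{s,h,c}^2\Big]+O(\tau^3).
$$

The two middle terms are $O(\tau^2)$. By (13), $\tilde g_s=g_s^2(1+O(\tau^2))$. Together with (14), this gives

$$
\prod_{s<i\le t}\tilde g_i=P_s^2\exp\big(O(\tau^2(t-s))\big)=P_s^2+O(\tau\mathsf e_s).
$$

Also $P_s\alpha_{s,h,c}=(1+O(\tau))k_{s,h,c}$. Unrolling from $s_0$, we obtain

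$$
v_t=\sum_{s>s_0}F_s+O(\tau^2),\qquad
F_s=\mathbb E_c\Big[\Big(p_{s,c}^2-\sum_hk_{s,h,c}^2\Big)|z_{s,c}|^2\Big]-\big|\mathbb E_c[p_{s,c}z_{s,c}]\big|^2.\tag{22}
$$

Since $|F_s|\le C\tau^2\mathsf e_s$, we have $|v_t|\le C\tau$.

**Bound on one round.** Write $p_c=p_{s,c}$, $y=y_{s-1}$ and $m=\max_c|p_c|$. Then $m\le C\tau P_{s-1}$. The Cauchy–Schwarz inequality and $H_s\le H$ give $\sum_hk_{s,h,c}^2\ge p_c^2/H$. Also,

$$
|z_{s,c}|^2=1-2\langle y,\sigma_c\rangle+|y|^2,\qquad
|\mathbb E_c[p_cz_{s,c}]|^2\ge\tfrac12|\mathbb E_c[p_c\sigma_c]|^2-m^2|y|^2 .
$$

It follows that

$$
F_s\le(1-1/H)\,\mathbb E_cp_c^2-\tfrac12|\mathbb E_c[p_c\sigma_c]|^2+2|y|\,|\mathbb E_c[p_c^2\sigma_c]|+2m^2|y|^2 .
$$

Put $D=\operatorname{Var}_c(p_c)/(N-1)$ and $Y=m^2\,\mathbb E_\sigma|y|^2$. We have $\operatorname{Var}_c(p_c^2)\le4m^2\operatorname{Var}_c(p_c)$. By (19) and Cauchy–Schwarz, the third term has average at most $4\sqrt{YD}\le D/4+16Y$. The second term has average $-D/2$. Therefore

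$$
\mathbb E_\sigma F_s\le(1-1/H)\,\mathbb E_cp_{s,c}^2-\frac{\operatorname{Var}_c(p_{s,c})}{4N}+C\tau^2\,\mathbb E_\sigma|P_{s-1}y_{s-1}|^2 .
$$

**Summation.** Let a subscript $s$ denote the part of an array belonging to round $s$. Then

$$
\mathbb E_cp_{s,c}^2=\eta H_s\big(|\kappa_s|^2-|(\Pi_1\kappa)_s|^2\big),\qquad \operatorname{Var}_c(p_{s,c})=\eta H_s|(\Pi_2\kappa)_s|^2 .
$$

Consequently,

$$
\sum_{s>s_0}\mathbb E_cp_{s,c}^2\le\tau\big(|\kappa|^2-|\Pi_1\kappa|^2\big),\qquad
\sum_{s>s_0}\operatorname{Var}_c(p_{s,c})\ge a\tau|\Pi_2\kappa|^2-C\tau^2 .
$$

Finally, $(1-1/H)\tau=\eta(H-1)\ge\tau/2$ unless $H=1$, in which case $\Pi_1=0$. This proves (20).

**The case $w\equiv1$.** Now $z_{s,c}=\sigma_c$, and $p^0_{s,c}$ does not depend on $c$. The last term of $F_s$ therefore vanishes. Also $(p^0_{s,c})^2=(1+O(\tau))H_s\sum_h(k^0_{s,h,c})^2$. By (22),

$$
v_t^0=\eta\sum_{s>s_0}(H_s-1)|\kappa_s^0|^2+O(\tau^2).
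$$

For $s\ge t'$, we have $H_s\ge H(1-\vartheta)$. The earlier rounds satisfy $\sum_{s<t'}|\kappa^0_s|^2\le Ce^{-a\log^2t}\le\tau$. This proves (21). ∎

### A.4 Consequences of matching the bias

**Lemma 4.** *For each problem in $\mathcal P_N$, we have $\mathbb Ev_t\ge2v_t^0-C\varepsilon\lambda(\tau+\varsigma)$.*

*Proof.* Let $L=C_1\lambda(\tau+\varsigma)$ with $C_1$ large, and put $u=\sqrt{2L}$. The unconditional laws of corresponding coordinates of $\theta_t^{\mathsf b}-\theta_t$ and $\theta_t$ are within Kolmogorov distance $2\varepsilon$.

**The coordinates $y$.** Let $\mathsf y$ be one coordinate of $y_t$, and let $X=\varsigma\langle\delta,\mathbf Z\rangle$. The corresponding coordinate of $\theta_t^{\mathsf b}-\theta_t$ has the law of $\mathsf y+X$, while its first coordinate is $X$. For $\theta_t$, these two coordinates have the same law. Hence $\mathsf y+X$ and $X$ are within Kolmogorov distance $4\varepsilon$. With $f(z)=\min(z^2,4u^2)$, we get

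$$
\mathbb E[f(\mathsf y+X)-f(X)]\le C\varepsilon u^2 .
$$

Given $w$, the variable $X$ is symmetric and $\mathbb P(|X|>u/4\mid w)\le\min(\varepsilon,1/2)$. On the symmetric event $|X|\le u/4$, the difference $f(\mathsf y+X)-f(X)$ equals $\mathsf y^2+2\mathsf yX$ if $|\mathsf y|\le u$, and is at least $u^2/2$ otherwise. Outside this event, it is at least $-4u^2$. Thus

$$
\mathbb E[f(\mathsf y+X)-f(X)\mid w]\ge\tfrac14\min(\mathsf y^2,u^2)-4\varepsilon u^2 .
$$

Adding the resulting bounds for the two coordinates gives

$$
\mathbb E\min(|y_t|^2,2L)\le C\varepsilon L.\tag{23}
$$

**The coordinate $q$.** Let $Q$ be the last coordinate of $\theta_t$. Write the last coordinate of $\theta_t^{\mathsf b}-\theta_t$ as $Q'+|y_t|^2$. Then $\mathbb EQ=v_t^0$ and $\mathbb EQ'=\mathbb Ev_t-v_t^0$.

Each of $Q$ and $Q'$ is a term bounded by $C\tau$ plus sub-Gaussian noise of scale $C\varsigma$. Let $\psi$ clip to $[-L,L]$. For large $C_1$, applying $\psi$ changes their means by at most $\varepsilon L$. Moreover,

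$$
\psi(Q'+|y_t|^2)\le\psi(Q')+\min(|y_t|^2,2L).
$$

The Kolmogorov bound and (23) now give

$$
v_t^0\le\mathbb E\psi(Q)+\varepsilon L\le\mathbb E\psi(Q'+|y_t|^2)+C\varepsilon L\le\mathbb Ev_t-v_t^0+C\varepsilon L .\qquad∎
$$

### A.5 Proof of Theorem 1

**Proof of (6).** By (18), (17) and Lemma 1,

$$
V_{\rm step}+V_{\rm agent}+V_{\rm round}=\mathbb E|\tilde\delta|^2\ge\tfrac12|\kappa^0|^2-C(\varepsilon_*+\tau^2)\ge a-C\varepsilon_* .
$$

**Proof of (7).** Take expectations in (20), and apply Lemma 1 and (16):

$$
\mathbb E\,\mathbb E_\sigma v_t\le2\eta(H-1)|\kappa^0|^2-a\tau\,\mathbb E\Big[|\Pi_1\kappa|^2+\frac{|\Pi_2\kappa|^2}N\Big]+C\tau(\varepsilon_*+\tau).
$$

On the other hand, Lemma 4 and (21) give

$$
\mathbb E\,\mathbb E_\sigma v_t\ge2\eta(H-1)|\kappa^0|^2-C\tau(\tau+\vartheta)-C\varepsilon_*(\tau+\varsigma).
$$

Subtract, divide by $\tau$, and use $\varsigma/\tau=1/\mu$. This gives

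$$
\mathbb E|\Pi_1\kappa|^2+N^{-1}\mathbb E|\Pi_2\kappa|^2\le C\big(\varepsilon_*(1+1/\mu)+\tau+\vartheta\big).
$$

For $i=1,2$, we have $\Pi_i\tilde\kappa^0=0$ and hence $\Pi_i\tilde\delta=\Pi_i\tilde\kappa$. Now (17) and (18) prove (7).

**Proof of (8).** The restriction of $\Pi_3$ to the last $K$ rounds has rank $K$. The earlier rounds contribute at most $C\varepsilon$ to $|\delta|^2$. By (15),

$$
\mathbb E|\Pi_3\delta|^2\le C\sqrt K\,\varepsilon\lambda\le C\tau^{-1/2}\varepsilon_* .
$$

Again, (17) and (18) complete the proof.

**Proof of (9).** Conditional independence gives $\mathbb E_c\operatorname{Var}(\bar w_{s,c}\mid U)=N\operatorname{Var}(\bar w_s\mid U)$ for the original weights. Hence

$$
\mathbb E[\operatorname{Var}_c(\bar w_{s,c})\mid U]\ge(N-1)\operatorname{Var}(\bar w_s\mid U).
$$

Splitting $\mathbb E(\bar w_s-1)^2$ into conditional variance and squared conditional mean, we obtain

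$$
V_{\rm round}\le\frac{V_{\rm agent}}{N-1}+\mathbb E\big|\mathbb E[\tilde\delta\mid U]\big|^2 .
$$

Let $\Pi$ project onto the span of the at most $2^\ell$ values of $\mathbb E[\delta\mid U]$. Then $\mathbb E[\delta\mid U]=\mathbb E[\Pi\delta\mid U]$. By Jensen's inequality, (15) and (17),

$$
\mathbb E\big|\mathbb E[\tilde\delta\mid U]\big|^2\le2\,\mathbb E|\Pi\delta|^2+2\,\mathbb E|\delta-\tilde\delta|^2\le C(2^{\ell/2}\varepsilon_*+\tau^2).\qquad∎
$$

## B Validity of the Paired Multipliers

By A1 and Lyapunov's theorem, a linear change of coordinates ensures $\langle\bar{\mathbf A}x,x\rangle\ge a|x|^2$. This change preserves $\Delta_t$. Put

$$
p=\lceil3\log t\rceil,\qquad \mathcal E=(1+\mu)(\nu\sqrt\tau+\tau).
$$

We may assume that $p^2\mathcal E+\mathsf r$ is below a small constant, since otherwise Theorem 3 is trivial. Expectations are over both data and signs. A superscript $0$ again refers to $w\equiv1$.

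### B.1 Expansion over one pair

For the pair $j=\{s,s+1\}$, put $T_j=\tau_s+\tau_{s+1}$. Let $e_j$ be the error $\theta^{\mathsf b}-\theta_\star$ at the end of the pair. Put $\beta=\mathbb E_c[\bar{\mathbf A}^c\bar\varphi^c]$. Let $\iota=1$ for (I) and (I+), and $\iota=0$ for (C).

**Lemma 5.** *For each of the three schemes, and for $w\equiv1$,*

$$
e_j=G_je_{j-1}+\rho_j-S_j-\Lambda_je_{j-1}+\Xi_j\binom{e_{j-1}}1,\qquad
S_j=\sum_{i\in j}\eta_i\,\mathbb E_c\Big[\bar w_{i,c}\sum_h\big(\varphi^c(Z_{i,h,c})-\bar\varphi^c\big)\Big].
$$

*Here $G_j=I-T_j\bar{\mathbf A}+O(T_j^2)$ and $\rho_j$ are deterministic. The triples $(S_j,\Lambda_j,\Xi_j)$ are centered and independent across $j$, with*

$$
\|S_j\|_p+\|\Lambda_j\|_p\le C\sqrt{p\,\eta_sT_j/N},\qquad\|\Xi_j\|_p\le C\sqrt p\,\nu T_j^2.\tag{24}
$$

*Moreover,*

$$
\rho_j^0=\sum_{i\in j}\frac{\tau_i^2}2\Big(1-\frac1{H_i}\Big)\beta+O(T_j^3),\qquad
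\rho_j=\rho_j^0+\chi_j^2\underline\tau_j^2\Big(f_j-\frac\iota N\Big)\beta+O(T_j^3).\tag{25}
$$

*Proof.* Round $i$ acts on the vector $(e,1)$ through

$$
\mathsf M_i=\mathbb E_c\prod_h(I-\eta_i\bar w_{i,c}\mathsf A_{i,h,c}),\qquad
\mathsf A_{i,h,c}=\begin{pmatrix}\mathbf A^c(Z_{i,h,c})&\varphi^c(Z_{i,h,c})\\0&0\end{pmatrix},
$$

with later factors on the left. Write

$$
\mathsf M_{s+1}\mathsf M_s=I-\mathsf L_j+\mathsf R_j,\qquad \mathsf L_j=\sum_{i\in j}\eta_i\,\mathbb E_c\Big[\bar w_{i,c}\sum_h\mathsf A_{i,h,c}\Big].
$$

By (11) and $\mathbb E_c\bar\varphi^c=0$, the mean of $\mathsf L_j$ given the signs is exactly $T_j\operatorname{diag}(\bar{\mathbf A},0)$. Let $(\Lambda_j,S_j)$ be the first $d$ rows of $\mathsf L_j-\mathbb E\mathsf L_j$. Given the signs, this is a sum of $O(NH_s)$ independent centered terms of size $O(\eta_s/N)$. Lemma 6 gives the first bound in (24).

Let $\Xi_j$ be the first $d$ rows of $\mathsf R_j-\mathbb E\mathsf R_j$. The matrix $\mathsf R_j$ contains the terms of degree at least two, so $\|\mathsf R_j\|\le CT_j^2$. This proves the second bound in (24) for (C). In the other cases, replacing the data and the sign of one agent changes $\mathsf R_j$ by at most $CT_j^2/N$. Lemma 6 then supplies the factor $N^{-1/2}$.

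Finally, let $(G_j,\rho_j)$ be the first $d$ rows of $\mathbb E[\mathsf M_{s+1}\mathsf M_s]$. A term of degree two involves either two steps of one agent in one round, or one step from each round. Therefore

$$
\rho_j=\sum_{i\in j}\eta_i^2\binom{H_i}2\mathbb E_c\big[\mathbb E(\bar w_{i,c}^2)\bar{\mathbf A}^c\bar\varphi^c\big]
+\tau_s\tau_{s+1}\mathbb E\Big[\mathbb E_c[\bar w_{s+1,c}\bar{\mathbf A}^c]\;\mathbb E_c[\bar w_{s,c}\bar\varphi^c]\Big]+O(T_j^3).
$$

Under (10), $\mathbb E\bar w_{i,c}^2=1+\chi_j^2\underline\tau_j^2/\tau_i^2$. The second term vanishes when the weights do not depend on $c$. For independent signs, it equals $-\chi_j^2\underline\tau_j^2\beta/N$. This proves (25). ∎

### B.2 Proof of Theorem 3

Let $J$ be the last pair, and let $j_0$ be the first pair ending at or after $t/2$. In this section, write $\mathsf e_j=\exp(-a\tau(J-j))$.

**Moment bound.** Put $m_j=\|e_j\|_p$. For pairs after round $\sqrt t$, we have $\|G_j\|\le1-aT_j$ and $p^2T_j=o(1)$. Lemmas 5 and 6 give

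$$
\begin{aligned}
m_j^2&\le\big((1-aT_j)m_{j-1}+CT_j^2\big)^2+Cp^2\big(\eta_sT_j/N+T_j^4\big)(1+m_{j-1})^2\\
&\le(1-aT_j/2)\,m_{j-1}^2+CT_j\big(T_j^2+p^2\eta_s/N\big).
\end{aligned}
$$

Before these pairs, the error is surely at most $C\exp(Ct^{(1-\gamma)/2})$. By round $t/2$, all contributions from before round $t/4$ have been damped by $\exp(-at^{1-\gamma})$. Hence

$$
m_j\le C(\tau+p\varsigma)\qquad(j_0\le j\le J).\tag{26}
$$

**Linearization.** Put $\Gamma_j=G_J\cdots G_{j+1}$. For $j>j_0$, we have $\|G_j-G_j^0\|\le C\tau^2$. Telescoping gives, for $j\ge j_0$,

$$
\|\Gamma_j\|\le\mathsf e_j,\qquad\|\Gamma_j-\Gamma_j^0\|\le C\tau\mathsf e_j.\tag{27}
$$

For a round $s$ in a pair $j>j_0$, define the independent centered vectors

$$
X_{s,c}=-\frac{\eta_s}{N\varsigma}\,\Gamma_j^0\sum_h\big(\varphi^c(Z_{s,h,c})-\bar\varphi^c\big).
$$

Unrolling Lemma 5 from $j_0$ gives

$$
\frac{e_J}\varsigma=\mathsf m+\sum_{s,c}\bar w_{s,c}X_{s,c}+D,\qquad\mathsf m=\frac1\varsigma\sum_{j>j_0}\Gamma_j\rho_j,
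$$

where

$$
\varsigma D=\Gamma_{j_0}e_{j_0}+\sum_{j>j_0}\Big[(\Gamma_j^0-\Gamma_j)S_j-\Gamma_j\Lambda_je_{j-1}+\Gamma_j\Xi_j\binom{e_{j-1}}1\Big].
$$

The summands are martingale differences. By (24), (26) and (27), their $L^p$ norms are at most

$$
C\sqrt p\;\mathsf e_j\big(\varsigma\sqrt\tau\,(\tau+p\varsigma)+\nu\tau^2\big).
$$

Lemma 6 and $\varsigma\le\nu\sqrt\tau$ therefore give

$$
\|D\|_p\le Ce^{-at^{1-\gamma}}(\mu+p)+Cp\big(\tau+p\varsigma+\nu\mu\sqrt\tau\big)\le Cp^2\mathcal E .
$$

The same bound holds for $D^0$.

**Bias.** For $j=\{s,s+1\}$, put $d_j=|\tau_{s+1}-\tau_s|/\tau$. Since $\eta_s$ and $H_s$ are monotone, $\sum_{j>j_0}d_j\le C$. By (25),

$$
\rho_j^0=\underline\tau_j^2f_j\beta+O\big(\tau^2(\tau+d_j)\big).
$$

The factor $\chi_j^2(f_j-\iota/N)$ equals $f_j$ for (I+) and (C), and $f_j-1/N$ for (I). Hence $|\rho_j-2\rho_j^0|\le C\tau^2(\tau+d_j)$, with an additional $C\tau^2/N$ for (I). Summing and using (27) gives

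$$
|\mathsf m-2\mathsf m^0|\le C(\mu\tau+\mathsf r).
$$

We have shown that

$$
\frac{\theta_t-\theta_\star}\varsigma=\mathsf m^0+\sum_{s,c}X_{s,c}+D^0,\qquad
\frac{\theta_t^{\mathsf b}-\theta_t}\varsigma=\mathsf m^0+\sum_{s,c}(\bar w_{s,c}-1)X_{s,c}+D^{\mathsf b},\tag{28}
$$

with $\|D^0\|_p+\|D^{\mathsf b}\|_p\le C(p^2\mathcal E+\mathsf r)$. The common shift $\mathsf m^0$ does not affect the convex distance.

**Gaussian approximation in the real world.** The first sum in (28) has covariance

$$
\Sigma=\sum_{j>j_0}\sum_{s\in j}\frac{\eta_s^2H_s}\eta\,\Gamma_j^0\Sigma_*(\Gamma_j^0)^\top .
$$

For the last $\lfloor1/\tau\rfloor$ pairs, $\|(\Gamma_j^0)^{-1}\|\le C$. Hence $\Sigma\succeq aI$. Lemma 6 gives $\|X_{s,c}\|_3\le C\sqrt{\tau/N}\,\mathsf e_j$, so $\sum_{s,c}\mathbb E|X_{s,c}|^3\le C\sqrt{\tau/N}$. By Lemma 7(i), this sum is within convex distance $C\mathcal E$ of $\mathcal N(0,\Sigma)$.

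**Gaussian approximation in the bootstrap world.** Group the second sum in (28) by independent signs, and write it as $\sum_i\xi_iY_i$. Each pair has $\nu^{-2}$ such signs. The vectors $Y_i$ are independent centered functions of the data. If $i$ belongs to the pair $j$, Lemma 6 gives

$$
\|Y_i\|_{3p}\le C\sqrt p\,\nu\sqrt\tau\,\mathsf e_j .
$$

Let $\hat\Sigma=\sum_iY_iY_i^\top$ be the conditional covariance. The triangle inequality and Lemma 6 yield

$$
\Big\|\sum_i|Y_i|^3\Big\|_p+\|\hat\Sigma-\mathbb E\hat\Sigma\|_p\le Cp^{3/2}\nu\sqrt\tau .
$$

The matrix $\mathbb E\hat\Sigma$ is obtained from $\Sigma$ by multiplying the term of round $s$ by $\chi_j^2\underline\tau_j^2/\tau_s^2$. Since $\sum_jd_j\le C$ and $0\le\chi_j^2-1\le6\mathsf r$, we have $\|\mathbb E\hat\Sigma-\Sigma\|\le C(\tau+\mathsf r)$.

Put $x=C(p^2\mathcal E+\mathsf r)$ with $C$ large. By Markov's inequality, each of

$$
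\sum_i|Y_i|^3,\qquad\|\hat\Sigma-\Sigma\|,\qquad|D^0|,\qquad|D^{\mathsf b}|
$$

exceeds $x$ with probability at most $e^{-p}\le t^{-3}$. Thus, outside a set of data of probability $2t^{-3}+t^{-2}\le1/t$, the first two quantities are at most $x$ and $\mathbb P^{\mathsf b}(|D^{\mathsf b}|>x)\le1/t$.

For such data, $\hat\Sigma\succeq aI$. Lemma 7(i) and (ii) show that the conditional law of $\sum_i\xi_iY_i$ is within convex distance $Cx$ of $\mathcal N(0,\Sigma)$. Lemma 7(iii) removes both remainders in (28) at a cost of $C(x+1/t)\le Cx$. The triangle inequality gives $\Delta_t\le Cx$. ∎

## C Technical Results

**Lemma 6** (Ricard and Xu, 2016; see Huang et al., 2022, Proposition 4.3). *Let $p\ge2$. If $X,Y$ are random vectors with $\mathbb E[Y\mid X]=0$, then*

$$
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
$$

By iteration, martingale differences satisfy $\|\sum_iY_i\|_p^2\le p\sum_i\|Y_i\|_p^2$. Suppose that a function $F$ of $n$ independent variables changes by at most $L$ when one variable is replaced. Applying the last inequality to its Doob martingale gives $\|F-\mathbb EF\|_p\le L\sqrt{pn}$. We apply these bounds to matrices through the Frobenius norm.

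**Lemma 7.** *Let $\mathsf d_{\mathsf C}$ denote the convex distance on $\mathbb R^d$, and let $C_d$ depend only on $d$.*

*(i) (Bentkus, 2005.) If the $X_i$ are independent and centered, with $\sum_i\operatorname{Cov}(X_i)=I$, then*

$$
\mathsf d_{\mathsf C}\Big(\sum_iX_i,\ \mathcal N(0,I)\Big)\le C_d\sum_i\mathbb E|X_i|^3 .
$$

*(ii) (Devroye et al., 2018.) For positive definite $\Sigma$ and $\Sigma'$, the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at most $\frac32\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F$.*

*(iii) (Ball, 1993.) The $x$-neighbourhood of the boundary of a convex set has standard Gaussian measure at most $C_dx$. Consequently, for arbitrary random vectors $X$ and $D$,*

$$
\mathsf d_{\mathsf C}\big(X+D,\mathcal N(0,I)\big)\le\mathsf d_{\mathsf C}\big(X,\mathcal N(0,I)\big)+\mathbb P(|D|>x)+C_dx .
$$
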